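\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\an}{\mathrm{an}}
\newcommand{\doi}{\mathrm{do}}
\newcommand{\CI}{\mathrel{\perp\mkern-10mu\perp}}

\title{Short Proofs for the Causal Modeling of Dynamical Systems}
\author{Claude}
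\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structural dynamical causal models (SDCMs) of Bongers, Blom and Mooij give a
causal meaning to systems of random differential equations. Their theory has two
main results: (i) the solution paths obey the $\sigma$-separation Markov
property; (ii) the equilibrium states solve a structural causal model whose
construction commutes with intervention. We give short, self-contained proofs of
both. Earlier proofs of (i) replace the model and its graph by acyclic ones and
then invoke the $d$-separation theorem. Ours needs neither step. We divide the
independent inputs between two parties, who compute and announce the conditioned
processes one at a time, and no announcement can create conditional dependence.
The proof of (ii) needs only a measurability observation and one integral over a
unit time interval.
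\end{abstract}

\section{Introduction}
\label{sec:intro}

A system of differential equations becomes a causal model once each equation is
assigned to the component that it governs. An intervention on a component then
replaces that equation, and a directed graph records which components enter which
equations. Feedback produces cycles in this graph, while uncertain inputs and
initial values make the solution random.

Bongers, Blom and Mooij \cite{BBM} formalized such systems as \emph{structural
dynamical causal models} (SDCMs) and proved three theorems about them. Two of
these make up their central result on equilibration: the equilibrium states of a
steady SDCM solve a static structural causal model (SCM), and passing to this SCM
commutes with intervention \cite[Theorems 4.11 and 4.18]{BBM}. The third is a
Markov property, which turns separations in the graph into conditional
independences between whole trajectories \cite[Theorem 3.33]{BBM}. It is the one
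whose proof rests on substantial outside theory. In this paper we prove all three,
using no result from \cite{BBM} or from the theory of graphical models.

\paragraph*{Related work}
The equilibration results of \cite{BBM} extend those of Mooij, Janzing and
Sch\"olkopf \cite{MJS13} for deterministic first-order systems.

For acyclic graphs, the $d$-separation theorem goes back to Verma and Pearl
\cite{VP88}; see also \cite{LDLL90}. Spirtes \cite{Spi95} showed that it can fail
for nonlinear systems with cycles, and gave a criterion based on an associated
acyclic graph. Forr\'e and Mooij \cite{FM17} introduced $\sigma$-separation and
proved the corresponding Markov property, which \cite{BBM} applies in the form of
\cite[Theorem 6.3]{BFPM21}. The recent Markov properties of Boeken and Mooij
\cite{BM26} for $\sigma$-separation in stochastic differential equations, and of
Mooij \cite{Moo26} for bipartite causal models, are also proved by reduction to
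the acyclic theorem.

The ingredients of our argument have precedents. Deleting the edges that leave the
conditioning set is part of Darwiche's test for $d$-separation
\cite[Chapter 4]{Dar09} and of the categorical criterion of Fritz and Klingler
\cite{FK23}. The latter treats acyclic models by splitting a diagram into
disconnected parts, and is the closest earlier approach that we know of. Tracing a
variable back to the noise of its unblocked ancestors is in the spirit of the
non-probabilistic semantics for $d$-separation of Zhang et al.\ \cite{ZLBJC26}.
Lemma~\ref{lem:announce} consists of two of Dawid's rules \cite{Daw79}. Its
iterated form, that public discussion leaves independent parties conditionally
independent, is standard in information theory \cite{Mau93,AC93}.
Lemma~\ref{lem:unique} is an elementary relative of the Yamada--Watanabe principle
(compare \cite{Kur07}), and Lemma~\ref{lem:walk} is the usual passage from walks
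to paths \cite{FM17,BFPM21}.

\paragraph*{Contributions}
Written out in full, the existing proof of the Markov property has four stages:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item rewrite the SDCM, by iterated integration, as an SCM on path space;
\item construct an equivalent acyclic SCM;
\item show that $\sigma$-separation in the original graph yields $d$-separation in
the acyclic one;
\item prove the $d$-separation theorem for variables that need not have densities.
\end{enumerate}
We replace (i) by the observation that an almost surely unique solution is a
function of its data. We replace (ii)--(iv) by one direct argument of about half a
page (Proposition~\ref{prop:core}), which is our main contribution. Cycles require
no separate treatment in it, so the $d$-separation theorem for acyclic SCMs comes
out as a special case. The two corollaries that \cite{BBM} draws from the Markov
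property follow without any result on graphical marginalization. We also note a
degenerate case in which the existence clause of \cite[Theorem 3.33]{BBM} needs a
correction (Example~\ref{ex:degenerate}).

For equilibration the gain is smaller, because the commutation identity is already
a comparison of definitions in \cite{BBM}. What we shorten is the analysis that
makes the identity meaningful. Weak convergence of product measures is no longer
needed, and a one-line identity replaces the proof by contradiction that the
derivatives tend to zero.

\paragraph*{Outline}
Section~\ref{sec:prelim} collects the probabilistic and graphical notions.
Section~\ref{sec:sdcm} recalls SDCMs and states the Markov property,
Section~\ref{sec:equil} treats equilibration, and Section~\ref{sec:disc} comments
on the method. All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

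We first fix terminology and record three elementary lemmas.

\subsection{Stochastic processes}

Fix a probability space $(\Omega,\mathcal F,\Prb)$ and a time interval
$T=[t_0,t_1]$ or $T=[t_0,\infty)$. A process $X:T\times\Omega\to\RN^d$ is a
\emph{$C^m$-process} if almost all its paths are $m$ times continuously
differentiable, and we then write $\overline X^{(m)}=(X,X',\dots,X^{(m)})$. Two
processes are identified if almost all their paths agree. Under locally uniform
convergence of the derivatives up to order $m$, the space $C^m(T,\RN^d)$ is
Polish, and the evaluations generate its Borel $\sigma$-algebra. A $C^m$-process
is therefore the same as a random element of this space.

For a process or random element $Y$, let $\sigma(Y)$ be the $\sigma$-algebra
generated by $Y$ and the null sets. We say that $W$ \emph{determines} $Y$ if
$\sigma(Y)\subseteq\sigma(W)$. Processes are \emph{independent} if their
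$\sigma$-algebras are. By the $\pi$--$\lambda$ theorem, this agrees with the
definition by finite-dimensional marginals in \cite{BBM}.

We use two textbook facts. The first is Doob's criterion
\cite[Proposition 6.6]{Kal02}: the symmetric relation $Y\CI Y'\mid H$ holds if and
only if $\Prb(D\mid Y,H)=\Prb(D\mid H)$ a.s.\ for every $D\in\sigma(Y')$.

\begin{lemma}[Announcements]
\label{lem:announce}
If $Y\CI Y'\mid H$ and $(Y,H)$ determines $N$, then
\[
\text{\rm(a)}\quad Y\CI Y'\mid (H,N),
\qquad\qquad
\text{\rm(b)}\quad N\CI Y'\mid H .
\]
\end{lemma}

The second is the transfer theorem \cite[Theorem 6.10]{Kal02}: for random elements
$W,Y$ of Polish spaces there is a Borel map $h$ such that $(W,h(W,\theta))$ has
the law of $(W,Y)$ whenever $\theta$ is uniform on $[0,1]$ and independent of $W$.

\begin{lemma}[Unique solutions are determined by their data]
\label{lem:unique}
Let $W,Y$ be random elements of Polish spaces and $\Gamma$ a Borel subset of the
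product space. If $Y$ is the a.s.\ unique random element on $\Omega$ such that
$(W,Y)\in\Gamma$ a.s., then $W$ determines $Y$.
\end{lemma}

\subsection{Directed graphs}

Let $\cG$ be a finite directed graph on a node set $V$. Self-cycles affect none of
the notions below, so we discard them. For $S\subseteq V$, let $\pa(S)$ be the set
of nodes \emph{outside} $S$ with an edge into $S$, and let $\an_{\cG}(S)$ be the
set of nodes with a directed path, possibly of length zero, to $S$. By a
\emph{component} we mean a strongly connected component of $\cG$. A \emph{walk}
may traverse edges in either direction, and a \emph{path} is a walk without
repeated nodes. A \emph{collider} on a walk is an occurrence of a node in the
pattern $\to v\leftarrow$.

\begin{definition}[$\sigma$-separation \cite{FM17,BFPM21}]
A path is \emph{$\sigma$-blocked} by $C\subseteq V$ if it has an endpoint in $C$,
or a collider outside $\an_{\cG}(C)$, or a non-collider in $C$ that points along
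the path to a node of another component. For arbitrary $A,B,C\subseteq V$ we write
$A\perp^\sigma_{\cG}B\mid C$ if $C$ $\sigma$-blocks every path between $A$ and $B$.
\end{definition}

The third condition simply forbids certain edges, so we remove them.

\begin{definition}[Cut graph, open walk]
The \emph{cut graph} $\cG_C$ is $\cG$ without the edges $c\to w$ for which
$c\in C$ and $w$ lies outside the component of $c$. A walk is \emph{open} if it
lies in $\cG_C$ and all its colliders belong to $\an_{\cG}(C)$.
\end{definition}

\begin{lemma}
\label{lem:walk}
If $A\perp^\sigma_{\cG}B\mid C$, then no open walk joins $A\setminus C$ to
$B\setminus C$.
\end{lemma}

\section{Structural dynamical causal models}
\label{sec:sdcm}

Sections~\ref{sec:models} and~\ref{sec:solvable} recall the definitions and
hypotheses of \cite{BBM}. Section~\ref{sec:markov} states the Markov property.

\subsection{Models, solutions and interventions}
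\label{sec:models}

\begin{definition}[SDCM, solution]
An \emph{SDCM} $\cR$ consists of disjoint finite sets $\cI$ and $\cJ$, Euclidean
spaces $(\mathcal X_i)_{i\in\cI}$ and $(\mathcal E_j)_{j\in\cJ}$, nonnegative
integers $n=(n_i)_{i\in\cI}$, a measurable \emph{mechanism}
\[
f:\prod_{i\in\cI}\mathcal X_i^{n_i+1}\times\prod_{j\in\cJ}\mathcal E_j
\longrightarrow\prod_{i\in\cI}\mathcal X_i ,
\]
and independent \emph{exogenous processes} $E=(E_j)_{j\in\cJ}$ with values in the
$\mathcal E_j$. A \emph{solution} is a family $X$ of $C^{n_i}$-processes $X_i$
such that, almost surely,
\begin{equation}
\label{eq:dse}
X(t)=f\big(\overline X^{(n)}(t),E(t)\big)\qquad\text{for all }t\in T,
\end{equation}
where $\overline X^{(n)}=(\overline X_i^{(n_i)})_{i\in\cI}$. An \emph{SCM} is the
case in which $n=0$ and $E$ is constant in time. Its solutions are the random
variables $X$ with $X=f(X,E)$ a.s.
\end{definition}

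A set used as a subscript selects the coordinates whose indices it contains.

\begin{definition}[Stochastic perfect intervention]
Let $I\subseteq\cI$, and let $K_i$, $i\in I$, be $\mathcal X_i$-valued processes
such that the family of all $K_i$ and $E_j$ is independent. The model
$\cR_{\doi(I,K_I)}$ is obtained from $\cR$ by adjoining the $K_i$ to the exogenous
processes and taking the mechanism
\[
(\overline x,(k,e))\longmapsto\big(k,\ f_{\cI\setminus I}(\overline x,e)\big),
\]
where $k$ fills the coordinates in $I$. For an SCM the $K_i$ are random variables.
\end{definition}

\subsection{Graphs, initial conditions and solvability}
\label{sec:solvable}

An argument of $f_i$ is a \emph{functional parent} of $i$ unless the equation
$x_i=f_i(\overline x,e)$ is equivalent to one of the same form whose measurable
right-hand side omits that argument. For $n_i\ge1$, the \emph{initial value} of
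$X_i$ is $\overline X_i^{(n_i-1)}(t_0)$.

\begin{definition}[Augmented collapsed graph]
The graph $\cG^+_{[0]}(\cR)$ has the nodes $\cI\cup\cJ\cup\cI_{[0]}$, where
$\cI_{[0]}=\{i_{[0]}:n_i\ge1\}$. It has the edges $i_{[0]}\to i$, and an edge
$k\to i$ whenever $e_k$, or $x_k$ or one of its derivatives, is a functional
parent of $i\in\cI$.
\end{definition}

The following is the solvability hypothesis of \cite[Theorem 3.33]{BBM}.

\begin{assumption}
\label{ass}
Each component $S\subseteq\cI$ of $\cG^+_{[0]}(\cR)$ is a disjoint union
$I_S\cup J_S$, with $n_i\ge1$ for $i\in I_S$, such that the following hold for
$P=\pa(S)\setminus\cI_{[0]}$.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item The equations indexed by $I_S$ and by $J_S$ are equivalent, respectively, to
\begin{equation}
\label{eq:explicit}
x_{I_S}^{(n_{I_S})}
=g_{I_S}\big(\overline x_{I_S}^{(n_{I_S}-1)},x_{J_S},\overline x_P^{(n_P)},e_P\big),
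\qquad
x_{J_S}=g_{J_S}\big(\overline x_{I_S}^{(n_{I_S}-1)},\overline x_P^{(n_P)},e_P\big),
\end{equation}
with $g_{I_S}$ and $g_{J_S}$ continuous.
\item For any $C^{n_p}$-processes $X_p$, $p\in P\cap\cI$, and any prescribed
random initial values on $I_S$, the equations indexed by $S$ have an a.s.\ unique
solution by $C^{n_i}$-processes $X_i$, $i\in S$.
\end{enumerate}
\end{assumption}

\subsection{Markov property for SDCMs with initial conditions}
\label{sec:markov}

We begin with the form of the $\sigma$-separation Markov property that we prove
directly. It involves no equations and no regularity of the state spaces.

\begin{proposition}
\label{prop:core}
Let $\cG$ be a finite directed graph on $V$, let $(Z_v)_{v\in V}$ be random
elements of arbitrary measurable spaces, and let $U\subseteq V$ be a set of
parentless nodes, called \emph{inputs}. Suppose that $(Z_u)_{u\in U}$ is
independent and that $Z_{\pa(S)}$ determines $Z_S$ for every component
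$S\subseteq V\setminus U$. Then, for all $A,B,C\subseteq V$,
\begin{equation}
\label{eq:markov}
A\perp^\sigma_{\cG}B\mid C\quad\Longrightarrow\quad Z_A\CI Z_B\mid Z_C .
\end{equation}
\end{proposition}

Lemma~\ref{lem:unique} supplies its hypothesis for the solutions of an SDCM.

\begin{theorem}[Markov property for SDCMs with initial conditions]
\label{thm:markov}
Let $\cR$ satisfy Assumption~\ref{ass}, and put $I_*=\bigcup_S I_S$.
\begin{enumerate}[label=\rm(\roman*),itemsep=2pt]
\item For any prescribed random initial values on $I_*$, the model $\cR$ has an
a.s.\ unique solution.
\item Let $E$ be continuous and let $X$ be a solution. Put $Z_i=X_i$, $Z_j=E_j$
and $Z_{i_{[0]}}=\overline X_i^{(n_i-1)}(t_0)$. If
$(Z_u)_{u\in\cJ\cup\cI_{[0]}}$ is independent, then \eqref{eq:markov} holds for
$\cG=\cG^+_{[0]}(\cR)$.
\end{enumerate}
\end{theorem}

The idea of the proof is visible in a small system.

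\begin{example}[A feedback loop between two filters]
\label{ex:loop}
For continuous $E_a,E_b$, consider
\[
X_1=E_a-X_1',\quad
X_2=X_1-X_3+E_b-X_2',\quad
X_3=X_2-X_3',\quad
X_4=X_3+E_a-X_4',
\]
where $E_a$, $E_b$ and the four initial values are independent. For $C=\{1,3\}$,
the cut graph loses $1\to2$ and $3\to4$ but keeps the cycle $2\rightleftarrows3$.
Give $E_a,X_1(t_0),X_4(t_0)$ to one party and $E_b,X_2(t_0),X_3(t_0)$ to another.
The first party computes and announces $X_1$. The second can now solve the loop
for $(X_2,X_3)$, and announces $X_3$. The first can then compute $X_4$. By
Lemma~\ref{lem:announce}, $X_4\CI X_2\mid(X_1,X_3)$.
\end{example}

Let us compare Theorem~\ref{thm:markov} with \cite[Theorem 3.33]{BBM}. There too,
the Markov property treats $E$ as a random continuous path. It is also assumed
there that $n$ is \emph{tight}, meaning that $x_i^{(n_i)}$ is a functional parent
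of $i$ whenever $n_i\ge1$, and initial values are prescribed for all $i$ with
$n_i\ge1$. The proof in \cite{BBM} takes tightness to imply
$I_*=\{i:n_i\ge1\}$. When this equality holds, Theorem~\ref{thm:markov} gives
exactly the conclusions stated there. When it fails, Theorem~\ref{thm:markov}
still gives the uniqueness and the Markov property. Existence for arbitrary
initial values is then false, since by (i) those on $I_*$ already fix the rest.
This degenerate case can occur.

\begin{example}[A tight model with a constrained initial value]
\label{ex:degenerate}
Take $n=(1,0)$ and the equations $X_1=(X_2-X_1)X_1'$ and $X_2=X_1$. Then $n$ is
tight and $S=\{1,2\}$ is a component. Together the equations say that $X_1=X_2=0$,
so Assumption~\ref{ass} holds with $I_S=\emptyset$. No solution has $X_1(t_0)=1$.
\end{example}

Two further graphs in \cite{BBM} describe the state at a time $t_1\in T$. The
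\emph{evaluated augmented collapsed graph} adds to $\cG^+_{[0]}(\cR)$ a node
$i_{[1]}$ and an edge $i\to i_{[1]}$ for each $i\in\cI$. The \emph{transition
graph} has only the nodes $u\in\cJ\cup\cI_{[0]}$ and $i_{[1]}$, with an edge
$u\to i_{[1]}$ when $u$ is an ancestor of $i_{[1]}$ in the former graph.

\begin{corollary}[{\cite[Corollaries 3.35 and 3.37]{BBM}}]
\label{cor:eval}
In the setting of Theorem~\ref{thm:markov}(ii), put
$Z_{i_{[1]}}=\overline X_i^{(n_i)}(t_1)$. Then \eqref{eq:markov} holds for both of
these graphs.
\end{corollary}

\section{Equilibration of SDCMs}
\label{sec:equil}

We now let $T=[t_0,\infty)$ and turn to long-time limits. Assumption~\ref{ass} is
not imposed, and nothing is assumed about the stability or uniqueness of
equilibria.

\subsection{Steady SDCMs and their equilibration}

A star on a process denotes its almost sure limit as $t\to\infty$.

\begin{definition}[Steady SDCM, equilibrating solution]
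An SDCM is \emph{steady} if $f$ is continuous and $E^*$ exists. An intervention
$\doi(I,K_I)$ is \emph{steady} if $K_I^*$ exists. A solution $X$ is
\emph{equilibrating} if $\overline X^{(n)}$ converges a.s.
\end{definition}

\begin{definition}[Equilibration]
Let $\iota(x)=\big((x_i,0,\dots,0)\big)_{i\in\cI}$, with $n_i$ zeros in the $i$th
block. The \emph{equilibration} $\cM_{\cR}$ of a steady SDCM $\cR$ has the index
sets and spaces of $\cR$, order zero, the exogenous variables $E^*$, and the
mechanism $(x,e)\mapsto f(\iota(x),e)$.
\end{definition}

\subsection{Equilibration commutes with intervention}

The next statement combines Theorems 4.11 and 4.18 of \cite{BBM} with the fact
that the models in them are well defined.

\begin{theorem}[Equilibration]
\label{thm:equil}
Let $\cR$ be a steady SDCM and $\doi(I,K_I)$ a steady stochastic perfect
intervention.
\begin{enumerate}[label=\rm(\roman*),itemsep=2pt]
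\item $\cM_{\cR}$ is an SCM, $\doi(I,K_I^*)$ is a stochastic perfect intervention
on it, and $\cR_{\doi(I,K_I)}$ is steady.
\item If $X$ is an equilibrating solution of $\cR$, then $X^*$ is a solution of
$\cM_{\cR}$.
\item $(\cM_{\cR})_{\doi(I,K_I^*)}=\cM_{\cR_{\doi(I,K_I)}}$.
\end{enumerate}
\end{theorem}

In particular, (ii) applies to $\cR_{\doi(I,K_I)}$, so every equilibrium state
reached under the intervention solves $(\cM_{\cR})_{\doi(I,K_I^*)}$.

\begin{example}[A feedback loop between two filters, continued]
Suppose that $E_a$ and $E_b$ converge in Example~\ref{ex:loop}. Equilibration and
a steady intervention $\doi(\{3\},K_3)$, performed in either order, lead to
\[
X_1^*=E_a^*,\qquad X_2^*=X_1^*-X_3^*+E_b^*,\qquad X_3^*=K_3^*,\qquad
X_4^*=X_3^*+E_a^* .
\]
\end{example}

\section{Discussion}
\label{sec:disc}

The two-party argument gives a reason for each rule of $\sigma$-separation.
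Conditioning on a collider ties its inputs together, because a single party must
hold them all in order to announce it. Conditioning on a node cuts its edges to
later components, because its value is public by the time they are solved. It does
not cut edges inside the node's own component, because that component is solved as
a whole before any of its values can be announced.

The dynamics enter only through the statement that each component is almost surely
determined by its parents. Proposition~\ref{prop:core} thus needs no null set that
works simultaneously for all values of the parents, a requirement of the SCM
theory that had to be relaxed for stochastic differential equations in
\cite{BM26}. On the other hand, the argument uses nothing about the inside of a
component. It therefore does not give the stronger $d$-separation property that
\cite{BM26} establishes for certain cyclic systems with additive noise.

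\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:announce}]
For $D\in\sigma(Y')$ we have
$\Prb(D\mid Y,H,N)=\Prb(D\mid Y,H)=\Prb(D\mid H)$ a.s. Taking conditional
expectations given $(H,N)$ shows that $\Prb(D\mid H,N)$ has the same value. Doob's
criterion now gives (a) and (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unique}]
With $h$ from the transfer theorem, Fubini's theorem gives
\[
\int_0^1\Prb\big((W,h(W,s))\in\Gamma\big)\,ds=\Prb\big((W,Y)\in\Gamma\big)=1 .
\]
So $(W,h(W,s))\in\Gamma$ a.s.\ for some fixed $s$, and $Y=h(W,s)$ a.s.\ by
uniqueness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:walk}]
An open path with endpoints outside $C$ is not $\sigma$-blocked. It therefore
suffices to show that an open walk stays open when we excise the part between two
visits to a node $v$. The only possible new collider is $v$. If it is one, the
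original walk reads $\cdots\to v\cdots v\leftarrow\cdots$. Follow this walk from
the first of the two visits for as long as the edges point forward. We stop at one
of its colliders, so $v\in\an_{\cG}(C)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Assume $A\perp^\sigma_{\cG}B\mid C$. List the nodes component by component, so
that $\pa(S)$ precedes $S$ for each component $S$. Let $C_{<v}$ be the set of
nodes of $C$ listed before $v$, and let
\[
R(v)=U\cap\an_{\cG_C}(\{v\})
\]
be the set of inputs that reach $v$ in the cut graph.

\medskip\noindent
\emph{Step 1: $(Z_{R(v)},Z_{C_{<v}})$ determines $Z_v$.}
We use induction along the list. If $v\in U$, then $v\in R(v)$. Otherwise $Z_v$ is
determined by the $Z_p$ with $p\in\pa(S)$, where $S$ is the component of $v$. Each
such $p$ precedes $v$. If $p\in C$, then $p\in C_{<v}$. If $p\notin C$, then its
edge into $S$ survives in $\cG_C$, as do all edges inside $S$. Hence
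$R(p)\subseteq R(v)$ and $C_{<p}\subseteq C_{<v}$, and the induction hypothesis
shows that $(Z_{R(v)},Z_{C_{<v}})$ determines $Z_p$.

\medskip\noindent
\emph{Step 2: dividing the inputs.}
Let $L$ be the set of inputs joined to $A\setminus C$ by an open walk, and let
$M=U\setminus L$. Directed paths in $\cG_C$ are open. Gluing two open walks at an
input gives an open walk, since an input cannot be a collider. So does gluing at a
node of $C$, since a collider is allowed there. It follows that:
\begin{itemize}[itemsep=2pt]
\item $R(a)\subseteq L$ for $a\in A\setminus C$.
\item $R(b)\subseteq M$ for $b\in B\setminus C$. Otherwise, gluing at some
$u\in R(b)\cap L$ gives an open walk from $A\setminus C$ to $b$, contrary to
Lemma~\ref{lem:walk}.
\item $R(c)\subseteq L$ or $R(c)\subseteq M$ for $c\in C$. Indeed, if
$u\in R(c)\cap L$ and $u'\in R(c)$, then an open walk from $A\setminus C$ to $u$
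extends by $u\to\cdots\to c\leftarrow\cdots\leftarrow u'$, so $u'\in L$.
\end{itemize}

\noindent
\emph{Step 3: announcing $Z_C$.}
We start from $Z_L\CI Z_M$. By Steps 1 and 2, each $Z_c$ with $c\in C$ is
determined by $(Z_L,Z_{C_{<c}})$ or by $(Z_M,Z_{C_{<c}})$. Applying
Lemma~\ref{lem:announce}(a) to the nodes of $C$ in the listed order yields
\[
Z_L\CI Z_M\mid Z_C .
\]
Again by Steps 1 and 2, $(Z_L,Z_C)$ determines $Z_A$ and $(Z_M,Z_C)$ determines
$Z_B$. Lemma~\ref{lem:announce}(b), used once on each side, gives
$Z_A\CI Z_B\mid Z_C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
(i) Solve the components one after another, parents first, by
Assumption~\ref{ass}(b). Two solutions with the prescribed initial values that
agree a.s.\ on the components before $S$ solve the same problem on $S$, so they
agree a.s.\ on $S$ as well.

(ii) Fix a component $S\subseteq\cI$, and let $W$ consist of $X_P$, $E_P$ and the
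initial values of $X$ on $I_S$. This is a subfamily of $Z_{\pa(S)}$. Let $\Gamma$
be the set of pairs $(w,y)$ in which $y\in\prod_{i\in S}C^{n_i}(T,\mathcal X_i)$
has the initial values specified by $w$ and satisfies \eqref{eq:explicit} at every
time, with the parent paths specified by $w$. Each of these conditions equates two
continuous functions of $(w,y)$, so $\Gamma$ is closed. By
Assumption~\ref{ass}(b) and Lemma~\ref{lem:unique}, $W$ determines $X_S$. Now
apply Proposition~\ref{prop:core} with $U=\cJ\cup\cI_{[0]}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eval}]
Since $X_i$ determines $Z_{i_{[1]}}$, the first graph satisfies the hypothesis of
Proposition~\ref{prop:core}. Step 1 of its proof, with $C=\emptyset$, shows that
$Z_{i_{[1]}}$ is determined by the inputs among its ancestors. That is the
hypothesis of Proposition~\ref{prop:core} for the transition graph.
\end{proof}

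\begin{proof}[Proof of Theorem~\ref{thm:equil}]
(i) A process determines its a.s.\ limit, which can be taken along the integers.
So the $K_i^*$ and $E_j^*$ inherit the independence of the $K_i$ and $E_j$, which
proves the first two claims. The intervened mechanism is continuous and $(K_I,E)$
converges a.s., which proves the third.

(ii) For $1\le m\le n_i$, almost surely,
\[
\lim_{t\to\infty}X_i^{(m)}(t)
=\lim_{t\to\infty}\int_t^{t+1}X_i^{(m)}(s)\,ds
=\lim_{t\to\infty}\big(X_i^{(m-1)}(t+1)-X_i^{(m-1)}(t)\big)=0 .
\]
Thus $\overline X^{(n)}(t)\to\iota(X^*)$ a.s. As $f$ is continuous, letting
$t\to\infty$ in \eqref{eq:dse} gives $X^*=f(\iota(X^*),E^*)$ a.s.

(iii) The two models have the same index sets and spaces, the exogenous variables
$(K_I^*,E^*)$, and the mechanism
$(x,(k,e))\mapsto\big(k,f_{\cI\setminus I}(\iota(x),e)\big)$.
\end{proof}

\end{document}
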